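# Simultaneous Convexification of Bilinear Functions by Aggregating Few Constraints: Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davarnia, Richard, and Tawarmalani describe the simultaneous convex hull of bilinear functions over the product of a polytope and a simplex by aggregated inequalities. Exponentially many may be needed, and a single one may combine all constraints. We prove a quantitative version of their theorem in which only prescribed sets of constraints may be combined. Error is measured by relative perturbations of the function values and of the right-hand sides. For every sparsity pattern and every choice of permitted sets, we determine exactly which errors can be guaranteed for all data. Their theorem is the case of zero error. With $s$ constraints per inequality, the worst-case error has order $s^{-1/d}$ on $d$-dimensional lattice patterns of bounded range and order $1/\log s$ on planar patterns of bounded degree. On expanders it stays bounded away from zero even when half of the constraints may be combined. For bounded degree, fixed $s$, and a simplex of fixed dimension, linearly many inequalities attain the guarantee. For bounded degree, aggregating $O(\delta^{-2}\log L)$ constraints also comes within $\delta$ of the best worst-case error achievable by any $L$ linear inequalities in the original variables. We close with a sharp bound for short path and cycle inequalities in network interdiction.

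**Key words.** bilinear functions, convex hulls, constraint aggregation, sparse cutting planes, network interdiction

**AMS subject classifications.** 52A27, 90C26, 90C35, 90C57

## 1. Introduction

Products of variables appear in models of blending, network design, and interdiction. Global optimization methods usually relax these products one at a time with the inequalities of McCormick [14]. Stronger relaxations result when several bilinear functions are convexified together with the linear constraints on their variables, at the price of denser and more numerous inequalities.

This paper concerns the set $\mathcal S$ formed by the graphs of functions $y^\top A^kx$, where $x$ lies in a polytope $\Xi\subseteq[0,1]^n$ and $y$ lies in the simplex $\Delta_m$. Extended formulations of $\operatorname{conv}(\mathcal S)$ follow from [2, 17]. In the original variables, Davarnia, Richard, and Tawarmalani [6, Theorem 2.7] prove that the constraints of $\Xi$ and $\Delta_m$ and the *extended cancel-and-relax* (EC&R) inequalities describe $\operatorname{conv}(\mathcal S)$. They point out that their theorem places no limit on how many constraints one inequality combines. They conjecture informally, with numerical support, that inequalities combining few constraints are computationally important.

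We strengthen their theorem so that it applies under any restriction on the sets of constraints that may be combined. Our results are as follows.

1. We give a necessary and sufficient condition for the restricted inequalities to achieve prescribed tolerances on all instances with a given sparsity pattern (Theorem 2.3). The condition is the feasibility of a linear program that involves neither the coefficients nor $m$. The tolerances apply both to the function values and to the right-hand sides of the linear constraints.
2. We derive the order of the worst-case error for lattice patterns, planar patterns of bounded degree, and expanders (Propositions 3.1 and 3.2). Read as a worst-case statement, the conjecture holds for the first two classes and fails for the third.
3. For patterns of bounded degree, we show that dense inequalities offer little in the worst case. Improving on aggregations of $s$ constraints by a fixed amount requires $e^{\Omega(s)}$ inequalities in the original variables, however they are derived (Theorem 4.1).
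4. For the single-term interdiction set of [6] on an arbitrary network, we show that paths and cycles with at most $s$ arcs give the hull up to a shift of order $1/(s+1)$ in the arc rewards. The constant is optimal for $s\ge2$ (Theorem 5.1).

Later work on these sets has concentrated on exact descriptions. Khademnia and Davarnia [12] derive explicit EC&R inequalities for network polytopes, and Tawarmalani [18] constructs finite hierarchies for general polytopes in place of the simplex. Sparse aggregation has been studied computationally for mixed integer programs [19].

The closest analyses are those of sparse cuts by Dey, Molinaro, and Wang [8, 9]. In particular, [9] bounds objective ratios of integer programs in terms of a sparsity graph and a list of permitted supports, and proves tightness for particular graphs. We adopt this viewpoint. Our characterization concerns the whole hull and is exact for every pattern and every list. Lower bounds on the number of inequalities needed to approximate specially constructed polytopes appear in [5, 7]. Theorem 4.1 uses a similar counting argument, but applies to each pattern of bounded degree and matches the upper bound for that pattern up to an additive term.

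Several of our tools come from outside bilinear programming. The condition in Theorem 2.3 is a finite hypergraph version of Yu's property A [20]. For graphs, Bell and Nagórko [3] write this property as a linear program whose dual describes locally feasible supplies, and Lemma 2.8 is a variant of their duality. Our expander instance uses the flow idea of Block and Weinberger [4]. The lattice and planar bounds use shifting [1] and a theorem of Dvořák and Sereni [10], respectively.

Section 2 proves the main theorem, and section 3 derives explicit rates. Section 4 makes the comparison with arbitrary linear descriptions. Section 5 treats network interdiction, and section 6 concludes.

**Notation.** We write $e^j$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\circ$ for the componentwise product. The vector $b|_J$ agrees with $b$ on $J$ and is zero elsewhere. For probability vectors $\varphi,\psi$ on a finite set, we let $\operatorname{TV}(\varphi,\psi)=\frac12\|\varphi-\psi\|_1$. If a function takes values in an interval of length $w$, its expectations under $\varphi$ and $\psi$ differ by at most $w\operatorname{TV}(\varphi,\psi)$.

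## 2. Convexification with restricted aggregations

Let $N=\{1,\dots,n\}$, $M=\{1,\dots,m\}$, and $M_0=M\cup\{0\}$. For disjoint finite index sets $T$ and $K$, consider

$$
\mathcal S=\{(x;y;z)\in\Xi\times\Delta_m\times\mathbb R^K \mid g^k(x;y):=y^\top A^kx=z_k\ \ \forall k\in K\},
$$

where $\Xi=\{x\in[0,1]^n\mid E_tx\ge f_t\ \forall t\in T\}$ is nonempty and $\Delta_m=\{y\in\mathbb R^m_+\mid \mathbf 1^\top y\le1\}$. We set $y_0=1-\mathbf 1^\top y$ and $e^0=0$.

We call the elements of $V=T\cup K$ *rows*. For $J\subseteq V$, the relaxation $\mathcal S_J$ keeps the rows in $J$, the bounds on $x$, and the requirement $y\in\Delta_m$.

A *pattern* is a bipartite graph $H\subseteq V\times N$ without isolated nodes. We write $V_i=\{v\mid (v,i)\in H\}$. An instance of $\mathcal S$ *has pattern* $H$ if $x_i$ appears in row $v$ only when $(v,i)\in H$. The pattern does not restrict $m$, the division of $V$ into $T$ and $K$, or the remaining coefficients.

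Even very simple patterns lead to large exact descriptions.

*Example 1.* Let $m=1$, $T=\emptyset$, and $\kappa\ge3$. With indices taken modulo $\kappa$, consider

$$
z_k=y\,(x_k+x'_k+x_{k-1}-x'_{k-1}),\qquad k=1,\dots,\kappa .
$$

Fix $y$ and all variables $x_k,x'_k$ at $\frac12$. By Proposition 2.4 below, the resulting section of $\operatorname{conv}(\mathcal S)$ is a full-dimensional zonotope with generators $\frac12(e^k\pm e^{k+1})$. Every $\sigma\in\{-1,1\}^\kappa$ is orthogonal to one generator for each $k<\kappa$, and these $\kappa-1$ generators are linearly independent. Hence every $\sigma$ is a facet normal, and an exact description needs at least $2^\kappa$ inequalities.

We next recall the inequalities of [6] in a convenient form. Let $\mathcal L_J$ list the functions $x_i$ and $1-x_i$ for $i\in N$, and $E_tx-f_t$ for $t\in T\cap J$. An *aggregation on* $J$ is an inequality

$$
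\sum_{k\in K\cap J}\beta_k\big(g^k(x;y)-z_k\big)+\sum_{j\in M_0}\sum_{h\in\mathcal L_J}\pi_{jh}\,y_j\,h(x)\ \ge\ 0, \tag{2.1}
$$

where $\pi\ge0$ and all products $x_iy_j$ with $j\in M$ cancel. It is linear and valid for $\mathcal S_J$. Cancellation is a homogeneous linear system in $(\beta;\pi)$. We call (2.1) *elementary* if $\beta\ne0$ and $(\beta;\pi)$ has minimal support among all nonzero solutions of that system.

Every EC&R inequality has the form (2.1), the terms $y_jx_i$ and $y_j(1-x_i)$ with $j\in M$ forming its relaxation step. Conversely, the weights of an elementary aggregation span a nonvertical extreme ray of the cone in [6, Proposition 2.3]. The proof of [6, Theorem 2.7] shows that such an aggregation is, after scaling, an EC&R inequality.

A *cover* is a family $\mathcal F$ of subsets of $V$ whose union is $V$. We define

$$
\mathcal R_{\mathcal F}=\{(x;y;z)\in\Xi\times\Delta_m\times\mathbb R^K\mid \text{all elementary aggregations on all }J\in\mathcal F\text{ hold}\}.
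$$

The main example is the family $\mathcal F_s$ of all sets of at most $s$ rows.

To measure error, let $\Gamma_k(x;y)$ be the difference between the concave and convex envelopes of $g^k$ over $[0,1]^n\times\Delta_m$. This is the range left to $z_k$ when $g^k$ is convexified by itself. For $\varepsilon\in\mathbb R^V_+$, let $\mathcal S^\varepsilon$ be obtained from $\mathcal S$ by replacing each $f_t$ with $f_t-\varepsilon_t\|E_t\|_1$. Note that $\|E_t\|_1$ is the range of $E_tx$ over $[0,1]^n$.

**Definition 2.1.** A set $\mathcal R\supseteq\mathcal S$ is *$\varepsilon$-accurate* if, for every $(x;y;z)\in\mathcal R$ with $(x;y)\in\Xi\times\Delta_m$, there is $\bar z$ such that

$$
(x;y;\bar z)\in\operatorname{conv}(\mathcal S^\varepsilon)\qquad\text{and}\qquad |z_k-\bar z_k|\le\varepsilon_k\,\Gamma_k(x;y)\quad\forall k\in K .
$$

**Definition 2.2.** An *$\varepsilon$-patching* of $(H,\mathcal F)$ consists of probability vectors $\varphi_i$, $i\in N$, and $\psi_v$, $v\in V$, on $\mathcal F$ such that

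$$
\psi_v(J)=0\ \text{ whenever } v\notin J,\qquad \operatorname{TV}(\varphi_i,\psi_v)\le\varepsilon_v\quad\forall (v,i)\in H .
$$

In both definitions, a scalar $\varepsilon$ stands for $\varepsilon\mathbf 1$. We let $\eta(H,\mathcal F)$ be the least scalar for which a patching exists. It is the value of a linear program. We abbreviate $\eta(H,\mathcal F_s)$ to $\eta_s(H)$.

**Theorem 2.3.** *Let $H$ be a pattern, $\mathcal F$ a cover, and $\varepsilon\in\mathbb R^V_+$.*

*(i) The relaxation $\mathcal R_{\mathcal F}$ is $\varepsilon$-accurate for every instance with pattern $H$ if and only if $(H,\mathcal F)$ has an $\varepsilon$-patching. If it has none, accuracy fails for an instance with $T=\emptyset$.*

*(ii) Suppose that an $\varepsilon$-patching exists, that every row has degree at most $q$ in $H$, and that every member of $\mathcal F$ has at most $s$ rows. Then every instance with pattern $H$ has an $\varepsilon$-accurate relaxation given by the constraints of $\Xi$ and $\Delta_m$ and at most*

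$$
(2q+1)\,|V|\;2^{(m+1)(2q+1)s+1}
$$

*of the EC&R inequalities defining $\mathcal R_{\mathcal F}$.*

In particular, $\eta_s(H)$ is exactly the worst-case error of aggregating at most $s$ rows.

*Example 1 (continued).* Let $s<\kappa$, and let $\psi_k$ be uniform on the $s$ cyclic intervals of length $s$ that contain $k$. Then $\operatorname{TV}(\psi_k,\psi_{k+1})=1/s$. Assigning $\frac12(\psi_k+\psi_{k+1})$ to $x_k$ and $x_k'$ gives a $\frac1{2s}$-patching. Thus $\kappa\,2^{O(s)}$ inequalities achieve error $\frac1{2s}$, whereas zero error requires at least $2^\kappa$.

### 2.1. Derivation of the main theorem

We begin with the hull of a subsystem. The next result restates [6, Proposition 2.2 and Theorem 2.7] for $\mathcal S_J$, and we include a short proof. Given $(x;y)$, define

$$
U_i=\Big\{u_i\in\mathbb R^{M_0}\ \Big|\ 0\le u_i^j\le y_j\ \ \forall j\in M_0,\ \ \sum_{j\in M_0}u_i^j=x_i\Big\}.
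$$

**Proposition 2.4.** *For $J\subseteq V$ and $(x;y;z)\in\Xi\times\Delta_m\times\mathbb R^K$, the following are equivalent.*

*(a) The point belongs to $\operatorname{conv}(\mathcal S_J)$.*

*(b) The point satisfies all elementary aggregations on $J$.*

*(c) There are $u_i\in U_i$, $i\in N$, such that*

$$
\sum_{i\in N}E_{ti}u_i^j\ge f_ty_j\quad\forall t\in T\cap J,\ j\in M_0,\qquad
\sum_{i\in N}\sum_{j\in M}A^k_{ji}u_i^j=z_k\quad\forall k\in K\cap J. \tag{2.2}
$$

*Proof.* Validity of (2.1) shows that (a) implies (b).

Suppose that (c) fails. After $u_i^0$ is eliminated, the system in (c) is obtained from the constraints $g^k=z_k$ and $y_jh(x)\ge0$ by writing $u_i^j$ for $x_iy_j$. Farkas' lemma therefore gives a violated aggregation on $J$. Every vector of a subspace is a sum of minimal-support vectors of that subspace whose nonzero entries agree with it in sign [16]. One of these summands is a violated aggregation. It has $\beta\neq0$ because $(x;y)\in\Xi\times\Delta_m$. Hence (b) fails.

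Finally, assume (c). For $y_j>0$, the vector $x^j=(u_i^j/y_j)_{i\in N}$ satisfies the bounds and the rows in $T\cap J$. Let $z^j_k=g^k(x^j;e^j)$ for $k\in K\cap J$, and let $z_k^j=z_k$ otherwise. Then $(x^j;e^j;z^j)\in\mathcal S_J$ and $(x;y;z)=\sum_{j:y_j>0}y_j(x^j;e^j;z^j)$, which proves (a). ∎

It follows that $\mathcal R_{\mathcal F}=\bigcap_{J\in\mathcal F}\operatorname{conv}(\mathcal S_J)$, so nonelementary EC&R inequalities on members of $\mathcal F$ add nothing. Applying the proposition to the single function $g^k$ over $[0,1]^n\times\Delta_m$ also gives

$$
\Gamma_k(x;y)=\sum_{i\in N}w_{ki},\qquad w_{ki}:=\text{length of }\Big\{\sum_{j\in M}A^k_{ji}u_i^j\ \Big|\ u_i\in U_i\Big\}. \tag{2.3}
$$

Different sets $J$ yield different solutions of (2.2). We combine them by averaging, with weights that depend on the variable.

**Proposition 2.5.** *If $(H,\mathcal F)$ has an $\varepsilon$-patching, then $\mathcal R_{\mathcal F}$ is $\varepsilon$-accurate for every instance with pattern $H$.*

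*Proof.* Let $(x;y;z)\in\mathcal R_{\mathcal F}$. For each $J\in\mathcal F$, choose $u_i(J)\in U_i$, $i\in N$, satisfying (2.2). Define

$$
\bar u_i=\sum_{J}\varphi_i(J)u_i(J),\qquad u_i[v]=\sum_J\psi_v(J)u_i(J),\qquad \bar z_k=\sum_{i\in N}\sum_{j\in M}A^k_{ji}\bar u_i^j .
$$

By convexity, $\bar u_i\in U_i$. Since $\psi_v$ is supported on sets containing $v$, the vector $u[v]$ satisfies the part of (2.2) that belongs to row $v$.

Let $t\in T$. The numbers $u_i^j(J)$ lie in $[0,y_j]$, so $|\bar u_i^j-u_i^j[t]|\le\varepsilon_ty_j$ whenever $(t,i)\in H$. Therefore

$$
\sum_iE_{ti}\bar u_i^j\ge\big(f_t-\varepsilon_t\|E_t\|_1\big)y_j\qquad\forall j\in M_0 .
$$

Proposition 2.4, applied to $\mathcal S^\varepsilon$, shows that $(x;y;\bar z)\in\operatorname{conv}(\mathcal S^\varepsilon)$.

Let $k\in K$. As $J$ varies, $\sum_jA^k_{ji}u_i^j(J)$ stays in an interval of length $w_{ki}$, and it vanishes if $(k,i)\notin H$. By (2.3),

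$$
|\bar z_k-z_k|\le\sum_i\Big|\sum_{j\in M}A^k_{ji}\big(\bar u_i^j-u_i^j[k]\big)\Big|\le\varepsilon_k\sum_iw_{ki}=\varepsilon_k\Gamma_k(x;y).\qquad∎
$$

**Proposition 2.6.** *Under the assumptions of Theorem 2.3(ii), some cover $\mathcal F'\subseteq\mathcal F$ with at most $(2q+1)|V|$ members has an $\varepsilon$-patching. Up to positive scaling, each $J\in\mathcal F$ carries at most $2^{(m+1)(2q+1)s+1}$ elementary aggregations.*

*Proof.* Given an $\varepsilon$-patching, consider the following equations in $\lambda\in\mathbb R^{\mathcal F}_+$:

$$
\sum_J\lambda_J\varphi_i(J)=1,\qquad\sum_J\lambda_J\psi_v(J)=1,\qquad\sum_J\lambda_J|\varphi_i(J)-\psi_v(J)|=\|\varphi_i-\psi_v\|_1 .
$$

They are indexed by $i\in N$, $v\in V$, and $(v,i)\in H$, respectively. Since $n\le|H|\le q|V|$, there are at most $(2q+1)|V|$ equations. The vector $\mathbf 1$ is feasible, so there is a basic feasible solution $\lambda$ with at most that many nonzero entries. The vectors $\lambda\circ\varphi_i$ and $\lambda\circ\psi_v$ form an $\varepsilon$-patching on its support $\mathcal F'$. The second group of equations ensures that $\mathcal F'$ is a cover.

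An elementary aggregation on $J$ does not use the bounds of a variable absent from the rows in $J$, since deleting those terms preserves cancellation. At most $|K\cap J|+(m+1)(|T\cap J|+2qs)\le(m+1)(2q+1)s$ weights remain available. Minimal-support solutions with equal supports are proportional, so each support yields at most two inequalities. ∎

We turn to necessity. The next lemma realizes Minkowski sums compatible with $H$ as sections of $\operatorname{conv}(\mathcal S)$.

**Lemma 2.7.** *For $i\in N$ and $j\in M_0$, let $p_i^j\in\mathbb R^V$ be supported on $V_i$, with $p_i^0=0$. The instance with $T=\emptyset$ and $A^k_{ji}=(m+1)(p_i^j)_k$ has pattern $H$. For $M'\subseteq M$, set*

$$
\bar x=\frac{\mathbf 1}{m+1},\qquad\bar y=\frac{\mathbf 1|_{M'}}{m+1},\qquad Z'=\sum_{i\in N}\operatorname{conv}\{p_i^j\mid j\in M'\cup\{0\}\}.
$$

*Then $(\bar x;\bar y;z)\in\operatorname{conv}(\mathcal S_J)$ if and only if $z$ agrees on $J$ with a point of $Z'$. Moreover, $\Gamma_k(\bar x;\bar y)$ is the width of $Z'$ in coordinate $k$.*

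*Proof.* Since $\bar y_0\ge\frac1{m+1}$, the set $(m+1)U_i$ consists of all probability vectors supported on $M'\cup\{0\}$. The claims follow from Proposition 2.4 and (2.3). ∎

A *weighting* consists of vectors $a_i\in\mathbb R_+^V$ supported on $V_i$, with $\sum_i\mathbf 1^\top a_i=1$, and vectors $c_i^J$ with $0\le c_i^J\le a_i$ for $i\in N$ and $J\in\mathcal F$. Given a weighting, let $Q_i=\{c_i^J|_I\mid J\in\mathcal F,\ I\subseteq V\}$ and define

$$
a=\sum_ia_i,\qquad b_v=\min_{J\in\mathcal F:\,v\in J}\sum_ic^J_{iv},\qquad Z=\sum_i\operatorname{conv}(Q_i),\qquad\mu=\sum_i\max_{J\in\mathcal F}\mathbf 1^\top c_i^J .
$$

The set $\operatorname{conv}(Q_i)$ is the convex hull of the boxes $[0,c_i^J]$. It is therefore closed under multiplying coordinates by factors in $[0,1]$, and so is $Z$. We say that $Z$ is *down-closed*. Since $0\le b|_J\le\sum_ic_i^J$, every weighting satisfies

$$
0\le b\le a,\qquad Z\subseteq[0,a],\qquad\max_{z\in Z}\mathbf 1^\top z=\mu,\qquad b|_J\in Z\quad\forall J\in\mathcal F. \tag{2.4}
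$$

**Lemma 2.8.** *If $(H,\mathcal F)$ has no $\varepsilon$-patching, then some weighting satisfies $\mathbf 1^\top b-\mu>\varepsilon^\top a$.*

*Proof.* Let $(\varphi,\psi)$ range over all families of probability vectors with $\psi_v(J)=0$ for $v\notin J$. For such a family and a weighting, put

$$
\Phi=\sum_{(v,i)\in H}\Big(\sum_{J}c^J_{iv}\big(\psi_v(J)-\varphi_i(J)\big)-\varepsilon_va_{iv}\Big).
$$

Both arguments range over nonempty polytopes, and $\Phi$ is affine in each. For fixed $(\varphi,\psi)$, the maximum of $\Phi$ over weightings is

$$
\max_{(v,i)\in H}\big(\operatorname{TV}(\varphi_i,\psi_v)-\varepsilon_v\big),
$$

which is positive by assumption. By compactness and the minimax theorem, some weighting has $\min_{\varphi,\psi}\Phi>0$. Minimizing separately over each $\psi_v$ and each $\varphi_i$ shows that this minimum equals $\mathbf 1^\top b-\mu-\varepsilon^\top a$. ∎

*Proof of Theorem 2.3.* Proposition 2.5 gives sufficiency in (i). Applying it to the cover $\mathcal F'$ of Proposition 2.6 gives (ii).

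Suppose that no $\varepsilon$-patching exists, and take the weighting of Lemma 2.8. In Lemma 2.7, let $p_i^1,\dots,p_i^m$ list $Q_i$, with repetitions if needed, and let $M'=M$. Then $Z'=Z$. By (2.4), the point $(\bar x;\bar y;b)$ lies in $\mathcal R_{\mathcal F}$, and $\Gamma_k(\bar x;\bar y)$ is at most the $k$th coordinate of $a$. Since $T=\emptyset$, we have $\mathcal S^\varepsilon=\mathcal S$. Accuracy would therefore give $\bar z\in Z$ with

$$
\mathbf 1^\top b-\mu\le\mathbf 1^\top(b-\bar z)\le\varepsilon^\top a,
$$

which contradicts the choice of the weighting. ∎

### 2.2. Consequences and variations

*Remark 1.* In a $0$-patching, all vectors attached to one connected component of $H$ coincide. Hence $\mathcal R_{\mathcal F}=\operatorname{conv}(\mathcal S)$ for all instances with pattern $H$ if and only if the rows of each component lie in a single member of $\mathcal F$. The choice $\mathcal F=\{V\}$ is [6, Theorem 2.7]. For a connected pattern, exactness cannot be guaranteed unless all rows may be combined.

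*Remark 2.* Some tolerance on the side constraints is unavoidable. Consider $z=y(x_1-x_n)$ with $x_1\le\dots\le x_n$, and fix $x=\frac12\mathbf 1$ and $y=\frac12$. The hull forces $z=0$. If any one row is dropped, every $z\in[-\frac12,\frac12]$ becomes possible.

When $\Xi$ has a strictly feasible point, the guarantee becomes a bound on the distance to $\operatorname{conv}(\mathcal S)$ itself. We write $A^k_j$ for the $j$th row of $A^k$.

**Corollary 2.9.** *Consider an instance with pattern $H$. Suppose that $x^\circ\in[0,1]^n$ and $\nu>0$ satisfy $E_tx^\circ-f_t\ge\nu\|E_t\|_1$ for all $t\in T$. Let $\eta=\eta(H,\mathcal F)$ and $\alpha=\eta/(\eta+\nu)$. For every $(x;y;z)\in\mathcal R_{\mathcal F}$, there is $(x';y;z')\in\operatorname{conv}(\mathcal S)$ with*

$$
\|x-x'\|_\infty\le\alpha,\qquad|z_k-z_k'|\le(\eta+\alpha)\max_{j\in M}\|A^k_j\|_1\quad\forall k\in K.
$$

*Proof.* Decompose the point $(x;y;\bar z)\in\operatorname{conv}(\mathcal S^\eta)$ as in the proof of Proposition 2.4. Replace each $x^j$ by $(1-\alpha)x^j+\alpha x^\circ$, which lies in $\Xi$ because $(1-\alpha)\eta=\alpha\nu$, and recompute $z^j$. This moves $x$ by at most $\alpha$ in each coordinate and moves $\bar z_k$ by at most $\alpha\max_j\|A^k_j\|_1$. Finally, (2.3) gives $\Gamma_k(x;y)\le\sum_{j\in M}y_j\|A^k_j\|_1$. ∎

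## 3. Explicit error rates

We now estimate $\eta_s(H)$ for several classes of patterns. The upper bounds do not depend on the number of rows or variables.

**Proposition 3.1.**

*(i) Suppose that the rows have distinct labels in $\mathbb Z^d$, and that labels of rows sharing a variable differ by at most $r$ in each coordinate. Then $\eta_s(H)\le dr/\lfloor s^{1/d}\rfloor$.*

*(ii) For each $q\ge3$ there is a constant $C_q$ such that $\eta_s(H)\le C_q/\log s$ for all $s\ge2$ and all planar $H$ of maximum degree at most $q$.*

*Proof.* Suppose that a random partition of $V$ into parts of size at most $s$ splits each $V_i$ with probability at most $\delta$. Let $\psi_v$ be the distribution of the part containing $v$, and let $\varphi_i=\psi_v$ for one chosen $v\in V_i$. Any two rows of $V_i$ receive the same part with probability at least $1-\delta$. These vectors therefore form a $\delta$-patching.

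For (i), tile $\mathbb Z^d$ by cubes with $\lfloor s^{1/d}\rfloor$ points per side, and shift the tiling uniformly at random. Each coordinate direction splits $V_i$ with probability at most $r/\lfloor s^{1/d}\rfloor$.

For (ii), we use [10, Theorem 20]. For every positive integer $p$, it provides a random set of nodes of $H$ that contains each node with probability at most $1/p$ and whose deletion leaves components of size at most $(q-1)^{p+O(\sqrt p)}$. Group the surviving rows by component, and make each deleted row a singleton. The set $V_i$ is split only if $i$ or one of its neighbors is deleted, which has probability at most $(q+1)/p$. For large $s$, we may take $p$ proportional to $\log s$. The remaining values of $s$ are covered by $\eta_s(H)\le1$. ∎

For a graph $G$, let $H_G$ be the pattern with one row per node and one variable per edge, linked by incidence.

**Proposition 3.2.**

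*(i) Let $G$ be $q$-regular, and suppose that at least $h|J|$ edges leave every set $J$ of at most $s$ nodes, where $h>0$. Then $\eta_s(H_G)\ge h/(2q)$, and this bound is witnessed by an instance with $m=1$.*

*(ii) If $G$ is the complete binary tree of depth $D=\lceil\log_2s\rceil+1$, then $\eta_s(H_G)\ge1/(4D)$.*

*Proof.* For (i), orient $G$, take $T=\emptyset$, and let

$$
g^v(x;y)=y\Big(\sum_{i\text{ leaves }v}x_i-\sum_{i\text{ enters }v}x_i\Big).
$$

Fix $x=\frac12\mathbf 1$ and $y=\frac12$. Then $u_i^1=\frac14+\zeta_i$ with $|\zeta_i|\le\frac14$, and $\Gamma_v=q/2$. Put $z_v=g^v(x;y)+h/4$.

Let $|J|\le s$. The edges leaving any $J'\subseteq J$ have total capacity at least $h|J'|/4$. By the max-flow min-cut theorem, some flow $\zeta$ has net outflow $h/4$ at every node of $J$, the other nodes being unrestricted. Hence $(x;y;z)\in\mathcal R_{\mathcal F_s}$.

On the other hand, $\mathbf 1^\top\bar z=0$ throughout $\operatorname{conv}(\mathcal S)$, whereas $\mathbf 1^\top z=h|V|/4$. Some coordinate must therefore move by at least $h/4=\frac h{2q}\Gamma_v$. Theorem 2.3 gives the bound.

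For (ii), consider an $\varepsilon$-patching, and let $o$ be the root. The triangle inequality gives $\operatorname{TV}(\psi_o,\psi_v)\le2D\varepsilon$ for each leaf $v$. Some leaf $v$ belongs to a set drawn from $\psi_o$ with probability at most $s/2^D\le\frac12$. It always belongs to a set drawn from $\psi_v$. Hence $2D\varepsilon\ge\frac12$. ∎

Part (ii) shows that the planar rate has the right order.

For the lattice rate, let $G$ be the product of $d$ cycles of length $s+2$. Labeling each cycle $0,2,4,\dots,5,3,1$ meets the assumption of Proposition 3.1(i) with $r=2$. If $|J|\le s$, every axis-parallel cycle meeting $J$ contains at least two edges leaving $J$. The Loomis–Whitney inequality [13] states that the sizes of the $d$ coordinate projections of $J$ have product at least $|J|^{d-1}$. Hence there are at least $d|J|^{(d-1)/d}$ such cycles. We may take $h=2ds^{-1/d}$ and $q=2d$, which gives $\eta_s(H_G)\ge\frac12s^{-1/d}$.

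Finally, in a family of regular expanders of fixed degree, one constant $h>0$ works for all $s\le|V|/2$. A constant error then remains even when half of the rows may be combined.

## 4. Comparison with arbitrary linear descriptions

Theorem 2.3 leaves open whether a few well-chosen dense inequalities could do much better. For patterns of bounded degree, they cannot in the worst case. All polyhedra in this section lie in the space of $(x;y;z)$, and an equation counts as two inequalities.

**Theorem 4.1.** *Let $H$ satisfy $|V_i|\le q$ for all $i\in N$. Let $s\ge1$ and $\ell\ge2$ be integers, and let $0\le\varepsilon<\eta_s(H)-2/\ell$. Put*

$$
\rho=(2\ell+1)^q,\qquad L=\exp\Big(\frac{s}{8q^2\ell^2}\Big).
$$

*(i) For some instance with pattern $H$, $T=\emptyset$, and $m=n\rho$, every $\varepsilon$-accurate polyhedron needs at least $L$ inequalities.*

*(ii) For some instance with pattern $H$, $T=\emptyset$, and $m=\rho$, every $(\varepsilon/2)$-accurate polyhedron needs at least $L$ inequalities.*

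Thus fewer than $L$ inequalities cannot improve on the worst-case error $\eta_s(H)$ by more than $2/\ell$. Part (ii) gives up a factor of two so that $m$ does not grow with the pattern.

The proof is in the appendix. It places every sign reflection of the hard instance of section 2.1 inside a single instance. Each reflection supplies a point that must be cut off. The $s$ largest terms of a valid inequality never suffice to do this, and the other terms tend to cancel under a random reflection.

**Corollary 4.2.** *Consider a class of patterns of bounded maximum degree. Suppose that, for every fixed $\varepsilon>0$ and $m$, all instances with these patterns have $\varepsilon$-accurate polyhedral relaxations of size polynomial in $|V|$. Then they also have such relaxations made of the constraints of $\Xi$ and $\Delta_m$ and polynomially many EC&R inequalities, each combining $O(\log(2|V|))$ rows.*

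*Proof.* Fix $\varepsilon\in(0,1]$ and let $\ell=\lceil4/\varepsilon\rceil$. If $\eta_s(H)>\varepsilon$, then Theorem 4.1(ii) applies with $\varepsilon/2$ in place of $\varepsilon$. For the fixed dimension $m=\rho$, accuracy $\varepsilon/4$ then requires at least $\exp(s/(8q^2\ell^2))$ inequalities. The assumption forces $s=O(\log(2|V|))$. Consequently $\eta_s(H)\le\varepsilon$ for some $s$ of that order. For this $s$ and any fixed $m$, the bound in Theorem 2.3(ii) is polynomial. ∎

## 5. Short paths and cycles in network interdiction

Special coefficients can give better guarantees than the pattern alone. We show this for the set that arises in [6, section 4.1] from the dual formulation of network interdiction. For a network with arc set $\mathcal A$ and a distinguished arc $(1,2)$, it is

$$
\mathcal D(r)=\left\{(\gamma;\theta;y;z)\ \middle|\ \begin{array}{l}\gamma_{12}\,y=z,\quad\theta_i-\theta_j+\gamma_{ij}\ge r_{ij}\ \ \forall(i,j)\in\mathcal A,\\ 0\le\gamma\le\hat\gamma,\quad0\le\theta\le\hat\theta,\quad0\le y\le1\end{array}\right\}.
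$$

By [6, Theorem 4.8], its hull is described by its linear constraints, the four McCormick inequalities for $z=\gamma_{12}y$, and the *path and cycle inequalities*. Each of the latter belongs to a path or cycle $P$ through $(1,2)$, with orientations ignored, and has the form

$$
\pm(\gamma_{12}y-z)+y\sum_{(i,j)\in I}\tau_{ij}+(1-y)\sum_{(i,j)\in P\setminus I}\tau_{ij}+B\ \ge\ 0. \tag{5.1}
$$

Here $I\subseteq P$ and $\tau_{ij}=\theta_i-\theta_j+\gamma_{ij}-r_{ij}$. The term $B$ is a sum of bound slacks, each multiplied by $y$ or $1-y$. All products cancel, and the admissible choices of the sign, $I$, and $B$ do not depend on $r$.

**Theorem 5.1.** *Suppose that a point satisfies the linear constraints of $\mathcal D(r)$, the McCormick inequalities, and all path and cycle inequalities with at most $s$ arcs. Then it belongs to $\operatorname{conv}(\mathcal D(r-\delta\mathbf 1))$ for every $\delta\ge\hat\gamma_{12}/(s+1)$. For each $s\ge2$, the factor $1/(s+1)$ cannot be reduced.*

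*Proof.* Lowering $r$ preserves all inequalities that the point is assumed to satisfy. It remains to check (5.1) for $r-\delta\mathbf 1$ when $|P|\ge s+1$. The McCormick inequalities give

$$
z-\gamma_{12}y\le\min\{\gamma_{12}(1-y),\,(\hat\gamma_{12}-\gamma_{12})y\},\qquad
\gamma_{12}y-z\le\min\{(\hat\gamma_{12}-\gamma_{12})(1-y),\,\gamma_{12}y\}.
$$

Averaging the two entries of each minimum with weights $y$ and $1-y$ yields $|\gamma_{12}y-z|\le\hat\gamma_{12}\,y(1-y)$. After the shift, every $\tau_{ij}$ is at least $\delta$. The two sums in (5.1) therefore contribute at least

$$
\delta(s+1)\min\{y,1-y\}\ge\hat\gamma_{12}\,y(1-y).
$$

Since $B\ge0$, inequality (5.1) holds.

For sharpness, take the directed cycle $1\to2\to\dots\to s+1\to1$ with all upper bounds equal to one. Let $r_{12}=\lambda\in(0,1)$, and let all other rewards be zero. Consider the point with $\theta=\lambda\mathbf 1$, $\gamma_{12}=\lambda$, all other $\gamma_{ij}=0$, $y=1-\lambda$, and $z=0$. It satisfies the linear constraints.

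Drop the constraint of the arc leaving a node $l\in\{2,\dots,s+1\}$. The point is then the combination, with weights $1-\lambda$ and $\lambda$, of the two feasible points obtained from it by setting

$$
y=1,\ \gamma_{12}=0,\ \theta_2=\dots=\theta_l=0
\qquad\text{and}\qquad
y=0,\ \gamma_{12}=1,\ \theta_2=\dots=\theta_l=1 .
$$

Every path through $(1,2)$ omits one of these arcs, and the only cycle has $s+1$ arcs. The point thus satisfies the assumptions of the theorem.

Summing the arc constraints of $\mathcal D(r-\delta\mathbf 1)$ and multiplying by $y$ shows that

$$
z+\sum_{(i,j)\ne(1,2)}\gamma_{ij}\ge\big(\lambda-(s+1)\delta\big)y
$$

is valid for its hull. At our point this requires $\delta\ge\lambda/(s+1)$. Letting $\lambda\to1$ completes the proof. ∎

Let $w_s(r)$ be the linear programming bound for the minimization model [6, (4.1)] when McCormick inequalities and paths and cycles of length at most $s$ are used for every arc. Let $w(r)$ be the bound without the length restriction. With the objective and the variable bounds held fixed, Theorem 5.1 applied to each arc gives

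$$
w\Big(r-\frac{\|\hat\gamma\|_\infty}{s+1}\mathbf 1\Big)\le w_s(r)\le w(r).
$$

This holds on every network and is consistent with the strength of short paths and cycles reported in [6, section 5].

## 6. Conclusion

We have extended the EC&R convex hull theorem to arbitrary restrictions on the constraints that may be combined, and determined the resulting worst-case error for every sparsity pattern. For patterns of bounded degree, substantially improving on this error takes a number of inequalities exponential in $s$. These statements range over all data with a given pattern, and section 5 shows that particular instances can behave better. It remains open to determine the exact worst-case error when $m$ is fixed, or when the division of the rows into linear and bilinear constraints is prescribed.

## 7. Appendix

*Proof of Theorem 4.1.* Since $\eta_s(H)>0$, we have $s<|V|$.

*Step 1: a discrete weighting.* Apply Lemma 2.8 to $\mathcal F_s$ with the scalar tolerance $\varepsilon+2/\ell$. As $\mathbf 1^\top a=1$, we obtain a weighting with $\mathbf 1^\top b-\mu>\varepsilon+2/\ell$.

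Round each $c^J_{iv}$ down to a multiple of $a_{iv}/\ell$, and recompute $b$, $Q_i$, $Z$, and $\mu$. This lowers $\mathbf 1^\top b$ by at most $1/\ell$ and does not raise $\mu$. The result is still a weighting, so (2.4) holds. Since $\mathbf 1^\top b\le1$, the vector $b'=(1-1/\ell)b$ satisfies

$$
\mathbf 1^\top b'-\mu>\varepsilon. \tag{7.1}
$$

We also have

$$
b/q\in Z. \tag{7.2}
$$

Indeed, let $\bar c_{iv}=\max_Jc^J_{iv}$. The set $Q_i$ contains $0$ and the at most $q$ vectors $\bar c_{iv}e^v$ with $v\in V_i$. Hence $\bar c_i/q\in\operatorname{conv}(Q_i)$. Now (7.2) follows because $b\le\sum_i\bar c_i$ and $Z$ is down-closed.

*Step 2: the instances.* Let $\tilde Q_i$ be the union of the sets $\sigma\circ Q_i$ over $\sigma\in\{-1,1\}^V$. Because of the rounding, $|\tilde Q_i|\le\rho$. We use Lemma 2.7, allowing repetitions in all lists. For each $\sigma$ we specify a set $M'$, and we write $\bar y^\sigma$ and $Z^\sigma$ for the resulting $\bar y$ and $Z'$.

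For (i), divide $M$ into $n$ blocks of size $\rho$. On block $i$, let the vectors $p_i^j$ list $\tilde Q_i$, and let $p_{i'}^j=0$ for $i'\ne i$. Let $M'$ contain the indices $j$ of each block $i$ for which $p_i^j\in\sigma\circ Q_i$. Then $Z^\sigma=\sigma\circ Z$ and $\sum_k\Gamma_k(\bar x;\bar y^\sigma)\le1$.

For (ii), let $p_i^1,\dots,p_i^\rho$ list $\tilde Q_i$, and let $M'=M$. Then $Z^\sigma=\sum_i\operatorname{conv}(\tilde Q_i)\subseteq[-a,a]$, so $\sum_k\Gamma_k(\bar x;\bar y^\sigma)\le2$.

In both cases, $\sigma\circ Z\subseteq Z^\sigma$ and $\sigma^\top\bar z\le\mu$ for all $\bar z\in Z^\sigma$. By (7.1), every such $\bar z$ satisfies $\|\sigma\circ b'-\bar z\|_1>\varepsilon$. A relaxation with the stated accuracy must therefore exclude all the points

$$
\omega^\sigma=(\bar x;\ \bar y^\sigma;\ \sigma\circ b'),\qquad\sigma\in\{-1,1\}^V .
$$

*Step 3: one inequality excludes few of these points.* Fix an inequality valid for $\mathcal S$, written as $\beta^\top z\le\chi(x;y)$ with $\chi$ affine. Choose $\sigma$ uniformly at random. We show that $\omega^\sigma$ violates the inequality with probability at most $1/L$. The argument separates the largest terms of a random sign sum from the rest, as in [15].

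Let $w_v=|\beta_v|b_v$ and $\xi_v=\sigma_v\operatorname{sign}(\beta_v)$, where $\operatorname{sign}(0)=1$. The $\xi_v$ are independent uniform signs. Let $J$ index $s$ largest values of $w_v$, and put

$$
w^*=\min_{v\in J}w_v,\qquad w'_v=\min\{w_v,w^*\},\qquad W=\sum_vw_v'\ge s\,w^*.
$$

These quantities do not depend on $\sigma$. Define $h_\sigma=\max_{z\in Z}\beta^\top(\sigma\circ z)$, which is nonnegative. By (2.4), $Z$ contains $b|_J$. By (7.2), it also contains the restriction of $b/q$ to $\{v\mid\xi_v=1\}$. Hence

$$
h_\sigma\ge\sum_{v\in J}w_v\xi_v,\qquad h_\sigma\ge\frac1{2q}\sum_vw_v'(1+\xi_v). \tag{7.3}
$$

Suppose that $\omega^\sigma$ violates the inequality. Since $(\bar x;\bar y^\sigma;\sigma\circ z)\in\operatorname{conv}(\mathcal S)$ for all $z\in Z$, we have

$$
(1-1/\ell)\sum_vw_v\xi_v>h_\sigma .
$$

The first bound in (7.3) then gives $\sum_{v\notin J}w_v\xi_v>h_\sigma/\ell$. This is impossible if $w^*=0$, so assume $w^*>0$. Put $\delta=1/(2q\ell)$. Since $w_v=w_v'$ outside $J$, the second bound in (7.3) gives

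$$
\sum_{v\notin J}(1-\delta)w'_v\xi_v-\sum_{v\in J}\delta w'_v\xi_v>\delta W .
$$

The squared coefficients on the left sum to at most $\sum_v(w_v')^2\le w^*W$. Hoeffding's inequality [11] states that $\Pr[\sum_v\lambda_v\xi_v>t]\le\exp(-t^2/(2\sum_v\lambda_v^2))$ for $t>0$. The probability of a violation is therefore at most

$$
\exp\Big(-\frac{\delta^2W}{2w^*}\Big)\le\exp\Big(-\frac{\delta^2s}2\Big)=\frac1L .
$$

By the union bound, excluding every $\omega^\sigma$ requires at least $L$ inequalities. ∎
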